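# Slow at Worst, Fast on Average: The Iteration Complexity of EM for Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tew, Boley and Schmidt proposed an expectation maximization (EM) algorithm for tuning ridge regression whose iterations are much cheaper than those of cross-validation. They left open how many iterations it needs, both in expectation and in the worst case. We answer both questions. For a design of rank $r$ with at least two residual degrees of freedom, the worst-case count at tolerance $\epsilon$ has exact order $\epsilon^{-1+1/(2r)}$. In contrast, under the Bayesian ridge model the expected count is linear in the number of covariates $p$ and in $\log(1/\epsilon)$, up to logarithms of the problem size, conditioning and scale. This holds for every such design and every signal strength, with no assumption of unimodality or of a good starting point. The factor $p\log(1/\epsilon)$ is necessary, and the bound fails with one residual degree of freedom. Appending two zero rows extends it to all designs, including $p>n$. We also obtain polynomial smoothed complexity for arbitrary responses, and we confirm the conjecture that the count tends to a constant in large samples. The key step is a transport identity that converts flatness of the posterior in the penalty into sensitivity to the data.

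## 1 Introduction

Ridge regression [2] fits a linear model to data $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf y\in\mathbb R^n$ by computing
$$\hat{\boldsymbol\beta}_\lambda=(\mathbf X^{\rm T}\mathbf X+\lambda\mathbf I_p)^{-1}\mathbf X^{\rm T}\mathbf y .$$
The penalty $\lambda$ is commonly chosen by leave-one-out cross-validation (LOOCV). Tew, Boley and Schmidt [1] learn it instead by EM in a Bayesian model. After a singular value decomposition, one EM iteration costs $O(\min(n,p))$, which is $n$ times less than one LOOCV candidate.

This comparison is incomplete without a bound on the number $k$ of iterations. The complexity claims in [1] assume $k=o(n)$ on empirical grounds, and that paper closes by asking for an analysis of the expected and worst-case values of $k$. The objective is nonconvex and unbounded, and it can be almost flat over long intervals.

In this work, we show that this flatness makes EM slow in the worst case but is rare for random responses, uniformly over designs. Table 1 lists the results. The main one is Thm. 3.2. It implies that, for $n\ge p+2$, the *entire* EM loop has expected cost $\tilde O(p^2)$ under the Bayesian model, whereas a *single* LOOCV candidate costs $O(np)$.

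**Table 1.** Number of EM iterations at tolerance $\epsilon$, with $r=\operatorname{rank}\mathbf X$. The tilde hides logarithms of $n$, $p$, the conditioning and the scale of the data.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Worst fixed data, $n\ge r+2$ | $O(\epsilon^{-1+1/(2r)})$ | $\Omega(\epsilon^{-1+1/(2r)})$ |
| Bayesian model, worst design, $n\ge r+2$ | $\tilde O(p\log(1/\epsilon))$ | $\Omega(p\log(1/\epsilon))$ |
| Any mean $\mathbf f$, Gaussian noise, $n\ge r+2$ | $\tilde O(p(1+\lVert\mathbf f\rVert/\sigma)\log(1/\epsilon))$ | $\Omega(p\log(1/\epsilon))$ |
| Fixed nonzero signal, fixed $p$, $n\to\infty$ | $\mathbb Ek\to2$ | $k\ge2$ |

We review earlier convergence results in Sec. 2, state the theorems in Sec. 3, and develop the argument in Sec. 4. The appendices contain the remaining proofs.

## 2 Expectation Maximization and Its Convergence

Classical theory shows that EM improves its objective monotonically, and it relates the local rate to the fraction of missing information [3, 4]. Slow convergence in variance component models is well documented and has motivated alternative algorithms, which are compared through their local rates [5, 6]. A recent global analysis [7] assumes a unique nondegenerate fixed point. None of these results bounds the iteration count uniformly over designs.

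For exponential families, Kunstner et al. [8] give a non-asymptotic rate of approach to stationarity. Their argument divides the total decrease of the objective by the decrease per step, which leads to order $\epsilon^{-2}$ steps of size $\epsilon$. Statistical analyses [9, 10] obtain stronger conclusions for mixtures and related models by comparing EM with a well-behaved population iteration. An arbitrary design need not carry enough information about $\lambda$ for such a comparison.

Our viewpoint is closer to smoothed analysis [11, 12]. Counting descent steps through the levels at which the gradient is small is an idea from the Kurdyka–Łojasiewicz theory [13, 14] and from quantitative versions of Sard's theorem [15]. Degree counts for variance component likelihood equations appear in [16]. The main new ingredient is a bound, uniform over designs, on the expected size of the flat region.

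## 3 The Number of EM Iterations

Throughout, $n\ge2$, $\mathbf y\ne0$ and $0<\epsilon\le1/2$. Let $\mu_1\ge\dots\ge\mu_r>0=\mu_{r+1}=\dots=\mu_n$ be the eigenvalues of $\mathbf X\mathbf X^{\rm T}$, with $r\ge1$. Let $z_i$ be the coordinates of $\mathbf y$ in an orthonormal eigenbasis. Put
$$N=n+2,\quad m=\min(n,p),\quad Y=\|\mathbf y\|^2,\quad S=\sum_{i>r}z_i^2,\quad \kappa=\frac{\max(1,\mu_1)}{\min(1,\mu_r)},\quad L=\log\frac{Np\kappa(1+Y)}{\epsilon}.$$
Unless stated otherwise, $C$, $c_0$ and the constants in $\lesssim$ are positive and absolute.

**Algorithm.** The model of [1] is $\mathbf y\sim N(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I)$ and $\boldsymbol\beta\sim N(0,\tau^2\sigma^2\mathbf I)$, with a half-Cauchy prior on $\tau$ and the prior $\sigma^{-2}d\sigma^2$. Write $t=\tau^2=1/\lambda$ and $v=\sigma^2$ for the iterated parameters, and define
$$w_i=\frac{t\mu_i}{1+t\mu_i},\quad d=\sum_i w_i,\quad Q=\sum_i(1-w_i)z_i^2,\quad R=\sum_i(1-w_i)^2z_i^2,\quad c=1+\frac{2t}{1+t}.$$
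Here $R$ is the residual sum of squares. The E-step computes $\mathrm{ESS}=R+vd$ and $\mathrm{ESN}=t\,(Q-R+v(p-d))$. With these two numbers frozen, the M-step minimizes
$$\mathcal Q(t,v)=(N+p)\log v+\frac{\mathrm{ESS}}{v}+\frac{\mathrm{ESN}}{tv}+(p+1)\log t+2\log(1+t).$$
This function is convex in $(\log t,\log v)$. Its minimizer $(t_+,v_+)$ is characterized by
$$(p+c_+)\,t_+v_+=\mathrm{ESN},\qquad (N-c_+)\,v_+=\mathrm{ESS},\qquad c_+=c(t_+).\tag{1}$$

As in [1], the algorithm starts from $t_0=1$, $v_0=Y/n$ and monitors
$$\delta_j=\frac{|R(t_j)-R(t_{j+1})|}{1+R(t_{j+1})}.$$
It makes $k=2+\min\{j\ge0:\delta_j<\epsilon\}$ passes through its loop. Our upper bounds do not benefit from an accidental early stop. They apply to
$$K=\#\{j\ge0:\delta_j\ge\epsilon\},$$
the number of failed tests if the loop runs forever. Clearly $k\le K+2$.

**Worst Case.** The first theorem makes no probabilistic assumption.

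**Theorem 3.1.**

*(a) For all data, $K\lesssim (p+\log n)L+\sqrt{p/m}\;L/\epsilon$.*

*(b) For fixed data with $n\ge r+2$, we have $K=O(\epsilon^{-1+1/(2r)})$ as $\epsilon\to0$, with a data-dependent constant.*

*(c) For every $r\ge1$, there is a data set with $p=r$ and $n\ge r+2$ for which $k=\Theta(\epsilon^{-1+1/(2r)})$.*

The algorithm therefore always terminates, but it can need exponentially many iterations in the number of digits requested.

**Expected Case.** Random responses remove this behavior.

**Theorem 3.2.** *Let $\mathbf X$ be any matrix with $n\ge r+2$. Suppose that $z_i=\sigma_i(\theta_i+\xi_i)$, where the $\xi_i$ are independent standard normals, the $\sigma_i\ge0$ are not all zero, and $|\theta_i|\le\Lambda$. Then*
$$\mathbb EK\;\lesssim\;(1+\Lambda)\,p\,\log(n\kappa)\,\log\frac{np\kappa(1+\mathbb EY)}{\epsilon}.$$

The theorem covers the following situations.

- *The Bayesian model.* For any true $\tau\ge0$ and $\sigma>0$, it applies with $\Lambda=0$. The variances $\sigma_i^2$ are unrestricted, so the prior may also be misspecified along the principal directions.
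- *Smoothed analysis.* If $\mathbf y\sim N(\mathbf f,\sigma^2\mathbf I)$ for an arbitrary vector $\mathbf f$, it applies with $\Lambda=\|\mathbf f\|/\sigma$.
- *Centering.* If the columns of $\mathbf X$ are centered, then centering $\mathbf y$ merely sets one $\sigma_i$ to zero.
- *Wide designs.* Appending two zero rows to $(\mathbf X,\mathbf y)$ ensures $n\ge r+2$ for every design. This modifies the estimator: it amounts to using the prior $\sigma^{-4}d\sigma^2$.

The next result shows that neither the factor $p\log(1/\epsilon)$ nor the rank condition can be dropped.

**Theorem 3.3.** *Let $\mathbf X^{\rm T}\mathbf X=n\mathbf I_p$.*

*(a) If $n\ge2p$ and $\mathbf y\sim N(0,\sigma^2\mathbf I)$, then $\liminf_{\epsilon\to0}\mathbb Ek/\log(1/\epsilon)\ge p/2$.*

*(b) If $n=p+1\ge4$ and the columns of $\mathbf X$ are centered, then $K=\Theta(\epsilon^{-1/3})$ for every centered $\mathbf y\ne0$.*

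Part (b) includes saturated orthogonal two-level designs. It holds for every centered response, so noise does not help.

**Large Samples.** When the sample is large relative to $p$ and the signal is not too weak, the factor $p$ disappears.

**Theorem 3.4.** *Let $r=p$ and $\mu_p\ge1$. Let $\hat{\boldsymbol\beta}_0\neq0$ be the least squares estimate, and put $\chi=pY/(n\mu_p\|\hat{\boldsymbol\beta}_0\|^2)$. There is an absolute $C$ such that $C\chi\le1/2$ implies*
$$K\le1+\frac{\log^+\!\big(Y/(\epsilon(1+S))\big)}{\log(1/(C\chi))}.$$
*Moreover, fix $p$, $\epsilon$, $\sigma>0$ and $\boldsymbol\beta\ne0$. If $\mathbf X^{\rm T}\mathbf X/n$ has a positive definite limit and $\mathbf y\sim N(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I)$, then $\mathbb Ek\to2$ as $n\to\infty$.*

## 4 Counting Iterations via the Profile Posterior

**Profile.** Put $x=\log t$, $u=Q/(Nv)$ and $\psi(u)=u-1-\log u$. Up to a constant, twice the negative log posterior of $(t,v)$ is
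$$\Phi=F(x)+N\psi(u),\qquad F=N\log Q+\sum_i\log(1+t\mu_i)+\log t+2\log(1+t).$$
Define probabilities $q_i=(1-w_i)z_i^2/Q$ and their mean weight $\bar w=\sum_iq_iw_i$. The downhill slope of the profile is
$$G=-\partial_xF=N\bar w-d-c .$$
Note that $G\to-1$ as $t\to0$, so $\Phi$ is never bounded below.

**Descent.** A step that gains little must be short. It must also start close to the profile, at a point where the profile is flat.

**Lemma 4.1.** *Let $\Delta$ be the decrease of $\Phi$ in one step, and put $\rho=1+p/N$. Then $\Delta\geq0$ and*
$$|x_+-x|\lesssim\sqrt{\Delta/m}+\Delta/m .$$
*If $\Delta\le c_0N/\rho$, then at the start of the step*
$$|u-1|\le\tfrac12,\qquad N\psi(u)\lesssim\rho\Delta,\qquad |G|\lesssim\sqrt{p\Delta}+\Delta .$$

**Counting.** The values of $\Phi$ decrease along the run, and a flat region spans only a small range of values. This limits the number of slow steps, even if the iterates oscillate. Write $|E|$ for the Lebesgue measure of a set $E$.

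**Lemma 4.2.** *Let $E_\eta=\{x:|x|\le CL,\ |G(x)|\le\eta\}$. For all data,*
$$K\lesssim(p+\log n)L+p\sum_\eta\frac{|E_\eta|}{\eta},$$
*where $\eta$ runs over the powers of two in $[c_0\epsilon\sqrt{pm},\,1/4]$.*

The trivial bound $|E_\eta|\lesssim L$ gives Thm. 3.1(a).

**Transport Identity.** Suppose $n\ge r+2$. The priors act like additional eigenvalues, so we consider the list of $N$ numbers
$$(a_1,\dots,a_N)=\Big(w_1,\dots,w_r,\ 1,\ \tfrac t{1+t},\ \tfrac t{1+t},\ \underbrace{0,\dots,0}_{n-r-1}\Big).\tag{2}$$
Its mean is $\bar a=(d+c)/N$, and hence $G=N(\bar w-\bar a)$. Let $I=\sum_l(a_l-\bar a)^2$, which does not depend on $\mathbf y$. We have
$$I\ge\tfrac12,\qquad |\partial_xI|\le2I,\qquad\sum_{i=1}^n(w_i-\bar a)^2\le2I.\tag{3}$$
The first bound holds because the list contains both $0$ and $1$. The third holds because the sum is at most $I+\bar a^2$ and the list contains $0$. For the second, note that every entry satisfies $\partial_xa_l=a_l(1-a_l)$. Thus $|\partial_x(a_l-a_{l'})|\le|a_l-a_{l'}|$, while $I=N^{-1}\sum_{l<l'}(a_l-a_{l'})^2$.

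Let $V=\sum_iq_i(w_i-\bar w)^2$. Since $\partial_xq_i=q_i(\bar w-w_i)$, differentiation gives
$$\partial_x\bar w=\bar w(1-\bar w)-2V,\qquad N\partial_x\bar a=N\bar a(1-\bar a)-I.\tag{4}$$
Now introduce a derivative with respect to the *data*,
$$\mathcal D=\sum_{i=1}^n(w_i-\bar a)\,z_i\,\partial_{z_i}.$$
From $z_i\partial_{z_i}\bar w=2q_i(w_i-\bar w)$ we obtain $\mathcal DG=2NV$. Combining this with (4) eliminates $V$:
$$\partial_xG+\mathcal DG=I+(1-\bar w-\bar a)\,G.\tag{5}$$

At a stationary point, the right side is at least $1/2$. So $G$ either crosses zero at a definite rate as the penalty changes, or moves at a definite rate as the data change. Integrating by parts in both variables gives the following bound.

**Lemma 4.3.** *Under the assumptions of Thm. 3.2, for $0<\eta\le1/4$,*
$$\mathbb E\,\big|\{x\in\mathbb R:|G(x)|\le\eta\}\big|\lesssim(1+\Lambda)\,\eta\log(n\kappa).$$

The sum in Lemma 4.2 has $O(\log(1/\epsilon))$ terms. Applying Lemma 4.3 to each term, and Jensen's inequality to $\mathbb EL$, proves Thm. 3.2.

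## 5 Conclusion

The EM algorithm of [1] can need almost $1/\epsilon$ iterations. With two residual degrees of freedom, however, its expected count under the Bayesian model is $\tilde O(p\log(1/\epsilon))$ on every design. The assumption $k=o(n)$ therefore holds in expectation whenever $n/p$ outgrows the logarithmic factors.

These results concern running time, and they do not assert that EM selects the best posterior mode. A factor $\log(n\kappa)$ remains between our upper and lower bounds as $\epsilon\to0$. It would also be useful to find an analogue of (5) for several penalties, where the covariance components need not commute.

## A Proof of Lemma 4.1

Let $\alpha=t_+v_+/(tv)$ and $\gamma=v_+/v$, so that $x_+-x=\log\alpha-\log\gamma$. Equation (1) becomes
$$(p+c_+)\alpha=Nu\bar w+p-d,\qquad(N-c_+)\gamma=Nu(1-\bar w)+d.\tag{6}$$
The standard EM inequality [3] states that, for all $(\tilde t,\tilde v)$,
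$$\Phi(\tilde t,\tilde v)-\Phi(t,v)\le\mathcal Q(\tilde t,\tilde v)-\mathcal Q(t,v).\tag{7}$$
Substituting (1) into $\mathcal Q$ gives
$$\Delta\ge(p+c_+)\psi(\alpha)+(N-c_+)\psi(\gamma)+\Big[(c_+-1)(x_+-x)-2\log\frac{1+t_+}{1+t}\Big].$$
The bracket is nonnegative by convexity of $2\log(1+e^x)$.

We have $p\le p+c_+\le4p$ and $N/4\le N-c_+\le N$. Also, $|s-1|$ and $|\log s|$ are both at most $\sqrt{2\psi(s)}+2\psi(s)$ for $s>0$. This proves the bound on $|x_+-x|$. It also shows that $A=(p+c_+)(\alpha-1)$ and $B=(N-c_+)(\gamma-1)$ satisfy
$$|A|\lesssim\sqrt{p\Delta}+\Delta,\qquad|B|\lesssim\sqrt{N\Delta}+\Delta.$$

By (6), $A+B=N(u-1)$. If $\Delta\le c_0N/\rho$ with $c_0$ small, it follows that $|u-1|\le C\sqrt{\rho\Delta/N}\le1/2$. Hence $N\psi(u)\le N(u-1)^2\lesssim\rho\Delta$. Finally,
$$uG=A+(c_+-c)+(d+c)(1-u).$$
Here $|c_+-c|\le|x_+-x|/2$, $d+c\le4m$ and $m^2\rho/N\le2p$. The bound on $G$ follows. ∎

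## B Proof of Lemma 4.2

Call step $j$ *active* if $\delta_j\ge\epsilon$. Write $\Phi_j$ for its starting level and $\Delta_j$ for its decrease.

Since $|\partial_x\log R|\le2$, an active step has $|x_{j+1}-x_j|\ge\epsilon/3$. Lemma 4.1 then gives $\Delta_j\gtrsim m\epsilon^2$. Furthermore,
$$Y(1-2t\mu_1)\le R(t)\le Y,\qquad 0\le R(t)-S\le Y/(1+t\mu_r)^2 .$$
A step is therefore inactive if both endpoints have $t\le\epsilon/(4\mu_1)$, or if both have $t\ge\sqrt{Y/\epsilon}/\mu_r$. So the segment from $x_j$ to $x_{j+1}$ of an active step meets $[-L,L]$.

**Large decreases.** By (7) and convexity of $\mathcal Q$, we have $\Phi\le\Phi_j$ along the segment joining consecutive iterates in logarithmic coordinates. Every active step thus has $\Phi_j\ge\min_{[-L,L]}F$.

Since $|G|\lesssim N$ and $1/(2+2\mu_1)\le u_0\le1$, we have $\Phi_0-\min_{[-L,L]}F\lesssim NL$. Hence at most $C\rho L\lesssim pL$ active steps have $\Delta_j>c_0N/\rho$.

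**Location of the other active steps.** These have $|u-1|\le1/2$, and we claim that $|x_j|\le CL$. From (6), $\bar w\le w_1$ and $d\ge w_1$, we get
$$\alpha\le N,\qquad1/N\le\gamma\le10 .$$
So $x_{j+1}-x_j\le2\log N$, which gives $x_j\ge-3L$.

For the upper bound, note that $(p+1)t_+v_+\le Y/\mu_r+p\,tv$. By induction, $tv\le Y\max(1,1/\mu_r)$ throughout the run. There are two cases.

- If $S\ge Y/2$, then (1) gives $v\ge Y/(2N)$ throughout, so $t\le2N\kappa$.
- If $S<Y/2$ and $t\ge1/\mu_r$, then $\mathrm{ESN}\ge\sum_{i\le r}w_i^2z_i^2/\mu_i\ge Y/(8\mu_1)$. Thus $\alpha\ge1/(32p\kappa)$, and $x_j\le L+\log(320p\kappa)$.

Since $t<1/\mu_r$ implies $x\le L$, the claim follows.

**Dyadic classes.** Among these remaining steps, consider those with $\Delta_j\in[D,2D)$, where $D$ is a power of two. Put $\eta=C(\sqrt{pD}+D)$. By Lemma 4.1,
$$x_j\in E_\eta,\qquad\Phi_j\in F(E_\eta)+[0,C\rho D].$$

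Write $Q=P(t)/\prod_{i\le r}(1+t\mu_i)$, where $\deg P\le r$. Then $G$ is a bounded rational function of $t>0$ with denominator $(1+t)P(t)\prod_{i\le r}(1+t\mu_i)$. Its degree is at most $2r+1$, so $E_\eta$ is a union of $O(r)$ intervals.

On each such interval $J$, the range of $F$ has length at most $\eta|J|$. The levels $\Phi_j$ within the class are at least $D$ apart. The class therefore contains at most
$$\eta|E_\eta|/D+Cr\rho\;\lesssim\;\big(\sqrt{p/D}+1\big)|E_\eta|+p$$
steps, where we used $r\rho\le2p$.

There are $O(L)$ classes, so the terms $p$ contribute $O(pL)$. Classes with $\eta>1/4$ have $1/p\lesssim D\lesssim N$, and their first terms sum to $O((p+\log n)L)$. For the other classes, $\sqrt{p/D}+1\lesssim p/\eta$ and $\eta\gtrsim\epsilon\sqrt{pm}$. Rounding each $\eta$ up to a power of two completes the proof. ∎

## C Proof of Lemma 4.3

Let $J$ be the interval of $x$ on which $1/(2N\mu_1)\le t\le16N/\mu_r$. Its length is $O(\log(n\kappa))$.

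**Outside $J$.** To the left of $J$ we have $G\le Nt\mu_1-1\le-1/2$.

To the right of $J$, every $w_i(1-w_i)$ is at most $1/(16N)$. Using $V=\bar w(1-\bar w)-\sum_iq_iw_i(1-w_i)$ and $\partial_x\bar a\ge0$ in (4), we find
$$\partial_xG\le\tfrac18-N\bar w(1-\bar w)\le\tfrac18-N\bar a(1-\bar a)+|G|\le\tfrac18-I+|G|.$$
Thus $\partial_xG\le-1/8$ wherever $|G|\le1/4$. This half-line contributes measure at most $16\eta$.

**Inside $J$.** Choose a smooth odd function $\phi$ with $\mathbf 1_{[-\eta,\eta]}\le\phi'\le\mathbf 1_{[-2\eta,2\eta]}$. Then $|\phi|\le2\eta$. Multiplying (5) by $\phi'(G)/I$ gives
$$\mathbf 1\{|G|\le\eta\}\le\frac{\partial_x\phi(G)+\mathcal D\phi(G)+2\eta}{I}.\tag{8}$$

For the first term, integration by parts in $x$ and (3) give, for every $\mathbf y$,
$$\int_J\frac{\partial_x\phi(G)}{I}\,dx\le8\eta(1+|J|).$$

For the second term, fix $x$. Both $\phi(G)$ and $z_i\partial_{z_i}\phi(G)$ are bounded. Gaussian integration by parts gives
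$$\mathbb E\big[z_i\partial_{z_i}\phi(G)\big]=\mathbb E\big[\phi(G)\,(\xi_i^2-1+\theta_i\xi_i)\big],$$
with both sides zero if $\sigma_i=0$. The variables $\xi_i^2-1+\theta_i\xi_i$ are independent and centered, with variance $2+\theta_i^2$. By Cauchy–Schwarz and (3),
$$\frac{|\mathbb E\,\mathcal D\phi(G)|}{I}\le\frac{2\eta\sqrt{2I(2+\Lambda^2)}}{I}\le4\eta\sqrt{2+\Lambda^2}.$$

The last term in (8) is at most $4\eta$. Integrating (8) over $J$ and taking expectations proves the lemma. ∎

## D Proof of Theorem 3.1(b) and (c)

### D.1 Upper bound

As $t\to\infty$, $G$ tends to $-(r+3)$ if $S>0$, and to $n-r-1>0$ if $S=0$.

If $S>0$, the numerator of $G$ has degree at most $2r+1$, and $G$ is negative at both ends of $(0,\infty)$. The number of positive zeros, counted with multiplicity, is then even and hence at most $2r$. If $S=0$, then $\deg P\le r-1$, and the numerator has degree at most $2r$.

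In both cases $|\{x:|G|\le\eta\}|=O(\eta^{1/(2r)})$ for $\eta\le1/4$. Lemma 4.2 gives (b).

### D.2 Construction of the data

Fix $p=r$ and let $N\to\infty$. Constants in this construction may depend on $r$ but not on $N$. Put
$$t_*=1-N^{-1/(4r)},\qquad\zeta=1-t/t_* ,$$
and let $a_1,\dots,a_N$ now denote the list (2) evaluated at $t_*$. Since $1+t\mu_i=(1+t_*\mu_i)(1-\zeta a_i)$ for $i\le r$,
$$F=\text{const}+N\log(Q/Q_*),\qquad Q_*=\prod_{l=1}^N(1-\zeta a_l)^{-1/N}.$$
We will choose the data so that $Q$ matches $Q_*$ to high order at $\zeta=0$.

Let $(\pi_l)\sim\mathrm{Dirichlet}(1/N,\dots,1/N)$ and $T=\sum_l\pi_la_l$. The Markov–Krein identity [17] states that $Q_*=\mathbb E(1-\zeta T)^{-1}$ for $|\zeta|<1$. Equivalently,
$$Q_*=1+\frac\zeta N\int\frac{\nu(da)}{1-\zeta a},\qquad\nu(da)=Na\,\mathbb P(T\in da).$$

The list contains $0$ and $1$. So for every choice of $(a_1,\dots,a_r)\in[0,1]^r$, the measure $\nu$ is nonzero and nonatomic. Its $r$-point Gauss quadrature rule has distinct nodes in $(0,1)$ and positive weights $g_i$. These depend continuously on the moments of $\nu$, and hence on $(a_1,\dots,a_r)$.

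By Brouwer's theorem on $\{1\ge a_1\ge\dots\ge a_r\ge0\}$, we can choose the $a_i$ to be the nodes of their own quadrature rule. Define the data by
$$\mu_i=\frac{a_i}{t_*(1-a_i)},\qquad z_i^2=\frac{g_i}{Na_i(1-a_i)}\quad(i\le r),\qquad S=1-\sum_{i\le r}\frac{g_i}{Na_i}.$$
Then $Q=1+(\zeta/N)\sum_{i\le r}g_i/(1-\zeta a_i)$.

Pass to a subsequence along which the nodes converge. Uniformly on the complex disc $|\zeta|\le1/2$,
$$N(Q_*-1)\to-\sum_{l\le r+3}\log(1-\zeta a_l)=\zeta\int_0^1\frac{\#\{l:a_l>a\}}{1-\zeta a}\,da ,$$
where the $a_l$ on the right are the limiting values. The limit of $\nu$ thus has density at least one on $(0,1)$. Its Gauss nodes are interior and its weights are positive. Consequently $S\to1$ and $z_i^2=O(1/N)$ for $i\le r$, so the data are well defined for large $N$.

Gauss quadrature is exact through degree $2r-1$. Its error in degree $2r$ is $e_N=\int\prod_{i\le r}(a-a_i)^2\,\nu(da)$, which has a positive limit. Hence, as uniformly bounded analytic functions of $\zeta$,
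$$N\log(Q/Q_*)=-e_N\zeta^{2r+1}(1+O(\zeta)).$$
With $x_*=\log t_*$, it follows that
$$-G\asymp(x-x_*)^{2r}\qquad\text{for }t_*<t\le1 .\tag{9}$$

### D.3 The trajectory

We show by induction that, for large $N$, every iterate satisfies
$$t_*<t\le1,\qquad|u-1|\le N^{-1/4}|G| .$$
This holds initially, because $u_0=1+O(1/N)$ and $|G|\asymp N^{-1/2}$ at $t=1$.

For the induction step, write (6) as
$$(p+c_+)\alpha=p+c+G+N\bar w(u-1),\qquad(N-c_+)\gamma=(N-c)u-uG-d(u-1).$$
Here $N\bar w=G+d+c=O(1)$. Let $h=(p+c)/(N-c)$, which satisfies $0\le\partial_x\log h\le1$. Dividing the two equations gives
$$x_+-x+\log\frac{h(t_+)}{h(t)}=(1+o(1))\frac G{p+c}.$$

By (9), $x-x_+\asymp(x-x_*)^{2r}=o(x-x_*)$. Thus $t_*<t_+<t$ and $|G(x_+)|\asymp|G(x)|$. The equation for $\gamma$ gives $\gamma=u+O(|G|/N)$. Also $Q(t_+)/Q(t)=1+O(|G|/N)$, since $\partial_x\log Q=-\bar w$. Therefore $u_+=1+O(|G|/N)$, which closes the induction.

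Now fix one large $N$. The recursion $x_j-x_{j+1}\asymp(x_j-x_*)^{2r}$ yields $x_j-x_*=\Theta(j^{-1/(2r-1)})$. The derivative $\partial_xR$ is negative and bounded away from zero on $[x_*,0]$. So every $\delta_j$ is positive, and $\delta_j=\Theta(j^{-2r/(2r-1)})$. This proves (c). ∎

## E Proof of Theorem 3.3

Write $w=nt/(1+nt)$, $b=1-w$ and $Z=Y-S$.

### E.1 Part (a)

The ratio $Z/Y$ has law $\mathrm{Beta}(p/2,(n-p)/2)$. Since $p\le n-p$, its median is at most its mean. So $Z/Y\le p/n$ with probability at least $1/2$.

On this event, $\bar w=wbZ/(S+bZ)\le wp/n$, and therefore $G\le2pw/n-c<0$ everywhere. Both limits of $G$ are negative, so $G$ is bounded away from zero. By Lemma 4.1, so is $\Delta_j$. Hence $F(x_j)\le\Phi_j\to-\infty$, and $t_j\to0$ because $F$ is increasing.

Equation (1) now gives $v_j\to Y/(n+1)$ and $t_{j+1}/t_j\to p/(p+1)$. Since $dR/dt\ne0$ at $t=0$,
$$j^{-1}\log\delta_j\to-\log(1+1/p).$$
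If no $\delta_j$ vanishes, then $k/\log(1/\epsilon)\to1/\log(1+1/p)\ge p$, and Fatou's lemma proves (a).

It remains to exclude vanishing steps. Each $t_{j+1}-t_j$ is real analytic in $(Z,S)$ near $[0,\infty)\times(0,\infty)$. It is therefore nonzero almost surely, provided that it is nonzero when $Z=0$.

For $Z=0$, put $M_j=pv_jw(t_j)$ and $f_j=pb(t_j)/(p+c(t_j))<1$. By (1), for $j\ge1$,
$$M_j=f_jM_{j-1},\qquad(N-c(t_j))v_j=S+M_{j-1}.$$
With $h$ as in Appendix D.3, this gives
$$\frac{t_{j+1}h(t_{j+1})}{t_jh(t_j)}=\frac{f_j(S+M_{j-1})}{S+f_jM_{j-1}}<1 .$$
For $j=0$, the ratio is $f_0S/(S+M_0)<1$. So every step is nonzero.

### E.2 Part (b)

Here $S=0$, $N=p+3$ and
$$G=3w-c=\frac{(2n-3)t-1}{(1+nt)(1+t)}.$$
With $U=ntv$, so that $vw=Ub$, the updates are
$$(p+c_+)U_+=Yw^2+pUb,\qquad(p+3-c_+)v_+=Yb^2+pUb.\tag{10}$$

If $t\ge1/n$, then $w\ge b$, and (10) gives $nt_+h(t_+)\ge1$. Since $h(1/n)\le1$, we get $t_+\ge1/n$. The run therefore stays in $[1/n,\infty)$, where $G>0$ and $F$ is bounded below. Thus $\Delta_j\to0$. Lemma 4.1 forces $G(x_j)\to0$, and hence $t_j\to\infty$.

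By (10), $U_j\to Y/(p+3)$ and $v_{j+1}/v_j\to1$, so $t_{j+1}/t_j\to1$. More precisely,
$$\frac{v_+}{v}=\frac{w\,(p+bY/U)}{p+2/(1+t_+)}=1-\frac{2-3/n+o(1)}{p\,t}.$$
Since $t_jv_j$ converges, the increments of $1/v_j$ have a positive limit, and $t_j\sim(2-3/n)j/p$.

The first equation in (10) then shows that $j(U_j-Y/(p+3))$ converges. Consequently $U_{j+1}/U_j=1+o(1/j)$ and $t_{j+1}/t_j=1+(1+o(1))/j$. Finally, $R=Y/(1+nt)^2$ gives $\delta_j=\Theta(j^{-3})$. ∎

## F Proof of Theorem 3.4

Put $B=\|\hat{\boldsymbol\beta}_0\|^2$, and use the coordinates $\ell=1/(t\mu_p)$ and $s=nv/Y$. Since $Y\ge\mu_pB$, we have $\chi\ge p/n$.

Suppose that $\ell\le1$ and $s\le3$, as holds initially. For small $\chi$, we then have $\mathrm{ESS}\le2Y$ and $\mathrm{ESN}\ge B/4$. Equation (1) gives $\ell_+\le48\chi$ and $s_+\le3$. So after one step, the run stays in the box $(0,48\chi]\times(0,3]$.

On this box, $1-w_i\le\ell$ and $|\partial_\ell w_i|\le1$ for $i\le p$. Consider
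$$e_1=\frac{\mathrm{ESS}}Y=\frac RY+\frac{sd}n,\qquad e_2=\frac{\mathrm{ESN}}B=\frac1B\sum_{i\le p}\frac{w_i^2z_i^2}{\mu_i}+\frac{sY}{nB}\sum_{i\le p}\frac{w_i}{\mu_i}.$$
They satisfy $e_1\le2$, $e_2\ge1/4$, $\|\nabla e_1\|\lesssim\chi$ and $\|\nabla e_2\|\lesssim1$.

Since $t_+h(t_+)=\mathrm{ESN}/\mathrm{ESS}$ and $h$ is increasing,
$$\|\nabla\log t_+\|\le\|\nabla\log(e_1/e_2)\|\lesssim1/e_1 .$$
Also $\ell_+\lesssim\chi e_1$ and $s_+=ne_1/(N-c_+)$. It follows that $\|\nabla\ell_+\|\lesssim\chi$ and $\|\nabla s_+\|\lesssim\chi+1/n\lesssim\chi$.

The update is thus a contraction with factor $O(\chi)$. Together with $|\partial_\ell R|\le2\ell Y$, this gives
$$\delta_j\le\frac{Y}{1+S}(C\chi)^j\quad(j\ge1),\qquad\delta_0\le\frac Y{1+S}\max(1/\mu_p,\,48\chi)^2 .$$
The bound on $K$ follows.

For the limit statement, Gaussian tail bounds give $B\ge\|\boldsymbol\beta\|^2/4$, $Y=O(n)$ and $S\ge n\sigma^2/2$, outside an event of probability $e^{-\Omega(n)}$. When these hold, $\chi=O(1/n)$ and $\delta_0=O(n^{-2})$, so $k=2$ for large $n$. Thm. 3.1(a) gives $\mathbb Ek^2=O(\log^4n)$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to $\mathbb Ek$. ∎
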